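# Worst Case Gap of Bounds for the BMI Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**— A Grothendieck Bound and Its Optimality —**

The gap between upper and lower bounds for the bilinear matrix inequality (BMI) eigenvalue problem on a box is studied. One LMI problem and one eigenvalue computation are shown to give a gap of at most $K_G\Gamma$. Here $K_G<1.783$ is Grothendieck's constant, and $\Gamma$ is the largest error made by linearizing at the center of the box. The same bounds also satisfy the estimate of Fujioka and Hoshijima, which can be as large as $\Gamma$ times the number of bilinear terms. If the matrix size is unrestricted and P ≠ NP, no polynomial time lower bound improves their constant $1/4$ or the constant $K_G$; the latter statement uses the recently announced Unique Games Theorem. For every fixed matrix size, both constants are reduced by the factor $2/3$, in expectation, by a randomized method running in polynomial time of very high degree.

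**Key Words:** BMI eigenvalue problem, worst case gap, Grothendieck's inequality, hardness of approximation

## 1. Introduction

Many control design problems amount to minimizing the greatest eigenvalue of a biaffine matrix function over a box. The branch and bound algorithm of Goh et al.$^{12)}$ solves this problem globally, and its cost is governed by the gap between the bounds available on each box. Fujioka and Hoshijima$^{10)}$ relaxed each product of variables to a tetrahedron and evaluated the objective at the relaxed optimizer. Their main theorem estimates the resulting gap by a sum $S$ with one term for each product.

Later work reduced the number of branching variables$^{22)}$, added cuts$^{11)}$, and introduced semidefinite relaxations$^{2),15)}$ and convergent hierarchies$^{5),14)}$. For scalar bilinear functions, Boland et al.$^{7)}$ showed that the termwise relaxation can be worse than the convex hull by a factor of order the square root of the number of variables. Watanabe et al.$^{23)}$ recently exhibited a separation of the same order from the semidefinite relaxation. For a scalar bilinear form with no linear terms, Alon and Naor$^{1)}$ obtained a constant approximation ratio from Grothendieck's inequality. We know of no earlier result that identifies the best gap attainable in polynomial time for the BMI eigenvalue problem.

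This paper proves three results.

- The standard semidefinite relaxation, with a cheap upper bound, has a gap of at most $\min\{S,K_G\Gamma\}$ (Theorem 1).
- For unrestricted matrix size, neither constant can be lowered in polynomial time unless P = NP (Theorem 2). The statement on $K_G$ relies on the Unique Games Theorem, which is available as a preprint$^{17)}$.
- For each fixed matrix size, a randomized polynomial time method has an expected gap of at most $\frac23\min\{S,K_G\Gamma\}$ (Theorem 3).

Theorem 1 is a short application of Grothendieck's inequality. Theorem 2 builds on the hardness theorem of Raghavendra and Steurer$^{18)}$ and on the encoding of Label Cover by linear constraints$^{9),13)}$. Theorem 3 uses Krivine's rounding$^{16)}$ and the conditioning method$^{4),19)}$, which Bhangale et al.$^{6)}$ applied to several cut objectives at once. Its additional ingredients are a factorization of the rounding error for biased variables and a correction that preserves the affine part exactly.

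## 2. BMI Eigenvalue Problem

### 2.1 Problem Formulation

Given real symmetric $m\times m$ matrices $F_{ij}$, put

$$F(x,y):=F_{00}+\sum_{i=1}^{n_x}x_iF_{i0}+\sum_{j=1}^{n_y}y_jF_{0j}+\sum_{i,j}x_iy_jF_{ij}.$$

For a box $\mathcal Q=\prod_i[L_{x_i},U_{x_i}]\times\prod_j[L_{y_j},U_{y_j}]$, the problem is to compute

$$\Phi(\mathcal Q):=\min_{(x,y)\in\mathcal Q}\bar\lambda\{F(x,y)\},$$

where $\bar\lambda$ is the greatest eigenvalue. We omit $\mathcal Q$ when it is clear, and write $\|\cdot\|$ for the spectral norm.

Put $z=(x,y)$ and $n=n_x+n_y$. After shifting and scaling each variable, we may assume that $\mathcal Q=[-1,1]^n$ and

$$F(z)=A(z)+B(xy^T),\qquad B(W):=\sum_{i,j}w_{ij}G_{ij},\qquad G_{ij}:=\tfrac14(U_{x_i}-L_{x_i})(U_{y_j}-L_{y_j})F_{ij}.$$

The affine function $A$ is the linearization of $F$ at the center of the box.

### 2.2 Existing Bounds and Measures of the Data

The lower bound $\Phi_{L_H}$ of Reference 10) minimizes $\bar\lambda\{A(z)+B(W)\}$ subject to

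$$1+sx_i+ty_j+st\,w_{ij}\ge0\qquad(s,t=\pm1,\ \text{all } i,j).\tag{1}$$

The upper bound $\Phi_{U_H}$ is the value of $\bar\lambda\{F\}$ at the minimizer. It is shown there that (1) implies $|w_{ij}-x_iy_j|\le1$, and that

$$\Phi_{U_H}-\Phi_{L_H}\le S:=\frac14\sum_{i,j}\|F_{ij}\|(U_{x_i}-L_{x_i})(U_{y_j}-L_{y_j})=\sum_{i,j}\|G_{ij}\|.\tag{2}$$

Let $\mathcal C$ be the set of matrices $[\langle u_i,v_j\rangle]$, where $u_i$ and $v_j$ are Euclidean vectors of length at most one. For a real matrix $C$, put $\nu(C):=\max_{s_i,t_j=\pm1}\sum c_{ij}s_it_j$. Grothendieck's constant $K_G$ is the least number such that

$$\Big|\sum c_{ij}w_{ij}\Big|\le K_G\,\nu(C)\qquad\text{for all } C \text{ and all } W\in\mathcal C.\tag{3}$$

It satisfies $1<K_G<1.783$ (see Reference 16)). Define

$$\Gamma:=\max_{z\in[-1,1]^n}\|B(xy^T)\|,\qquad \Gamma_V:=\max_{W\in\mathcal C}\|B(W)\|,\qquad \Gamma_H:=\max_{|w_{ij}|\le1}\|B(W)\|.$$

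Thus $\Gamma$ is the largest norm of $F-A$ on the box.

**Property 1.** $\Gamma\le\Gamma_V\le\Gamma_H\le S$ and $\Gamma_V\le K_G\Gamma$.

*Proof.* The first chain follows from set inclusions and the triangle inequality. For a unit vector $h$, the matrix $C=[h^TG_{ij}h]$ has $\nu(C)\le\Gamma$. Hence (3) gives $|h^TB(W)h|\le K_G\Gamma$ for all $W\in\mathcal C$. ■

## 3. Upper and Lower Bounds

### 3.1 Lower Bound

We use products of bound factors as in Sherali and Tuncbilek$^{21)}$. For a tuple $\mathbf k=(k_1,\dots,k_t)$ of indices in $\{1,\dots,n\}$ and signs $\mathbf s\in\{\pm1\}^t$, put

$$q_{\mathbf k,\mathbf s}(z):=\prod_{l=1}^t\frac{1+s_lz_{k_l}}2 .$$

The empty tuple gives $q=1$, and $\sum_{\mathbf s}q_{\mathbf k,\mathbf s}=1$ for every $\mathbf k$.

Fix an integer $r\ge0$. Let $\mathcal M_r$ be the set of linear functionals $M$ on polynomials of degree at most $r+2$ such that $M[1]=1$ and, for every $q=q_{\mathbf k,\mathbf s}$ of length $|\mathbf k|\le r$,

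$$M\left[q\begin{bmatrix}1&z^T\\ z&zz^T\end{bmatrix}\right]\succeq0,\qquad M[q(1-z_l^2)]\ge0,\qquad M[q(1\pm x_i)(1\pm y_j)]\ge0\tag{4}$$

for all indices and signs. Here $M$ acts entrywise on matrices. Define

$$\Phi_{L_r}:=\min_{M\in\mathcal M_r}\ \max_{|\mathbf k|\le r}\ \sum_{\mathbf s}\bar\lambda\{M[q_{\mathbf k,\mathbf s}F]\}.\tag{5}$$

**Property 2.** $\Phi_{L_H}\le\Phi_{L_0}\le\Phi_{L_r}\le\Phi$.

*Proof.* For $q=1$, the last condition in (4) is (1). This gives the first inequality. The second follows by restricting $M$ to quadratics. Evaluation at a point $z$ of the box belongs to $\mathcal M_r$ and has objective value $\bar\lambda\{F(z)\}$, which gives the third. ■

**Remark 1.** For $r=0$, (5) is the usual SDP–RLT relaxation$^{2)}$, which adds one LMI of order $n+1$ and $n$ scalar inequalities to (1). For fixed $r$, it is an LMI problem of polynomial size.

By (4), $|M[qf]|\le M[q]$ for every monomial $f$ of degree at most two. Since $z_{k_1}\cdots z_{k_t}=\sum_{\mathbf s}s_1\cdots s_t\,q_{\mathbf k,\mathbf s}$, all moments lie in $[-1,1]$. The uniform distribution on the cube is strictly feasible. Hence (5) is solvable in polynomial time to any prescribed accuracy. As is customary, we suppress such numerical errors.

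If $M[q]=0$, then $M[qF]=0$, and this $q$ is ignored. Otherwise put

$$\bar z:=\frac{M[qz]}{M[q]},\qquad \Sigma:=\frac{M[qzz^T]}{M[q]}-\bar z\bar z^T,$$

and let $\Sigma_{xy}$ be the upper right $n_x\times n_y$ block of $\Sigma$. From (4) and the form of $F$,

$$\Sigma\succeq0,\qquad \Sigma_{ll}\le1-\bar z_l^2,\qquad \frac{M[qF]}{M[q]}=F(\bar z)+B(\Sigma_{xy}).\tag{6}$$

### 3.2 Upper Bound

Let $M$ be a minimizer of (5). For $r=0$, we take $q=1$ and define

$$\Phi_{U_0}:=\bar\lambda\{F(\bar z)\}.$$

The bound for $r\ge1$, which is used only in Theorem 3, needs weights on the variables. For a probability vector $\mu$, write $\langle v,w\rangle_\mu=\sum\mu_lv_lw_l$, with norm $\|\cdot\|_\mu$. Let $|X|_1\ge\|X\|$ be the sum of the absolute values of the entries of $X$. The following is a form of the Grothendieck–Pietsch factorization.

**Property 3.** A positive probability vector $\mu$ can be computed by LMI optimization such that $b(z):=B(xy^T)$ satisfies

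$$|b(z)-b(z')|_1\le4m^2\Gamma_V\|z-z'\|_\mu\qquad(z,z'\in[-1,1]^n).$$

*Proof.* We may assume $B\neq0$. Fix one of the $m^2$ matrix positions, and let $c_{ij}$ be that entry of $G_{ij}$. The maximum of $\sum c_{ij}(Z_{xy})_{ij}$ over $Z\succeq0$ with $Z_{ll}\le1$ is at most $\Gamma_V$. Semidefinite duality gives numbers $d_l\ge0$ with sum at most $\Gamma_V$ such that $x^TCy\le\sum d_lz_l^2$ for all $z$. Replacing $x$ by $-x$ bounds $|x^TCy|$ as well.

Add these vectors over all positions, call the sum $d$, and put $\mu_l=\frac12(d_l/\sum_k d_k+1/n)$. Then $|B(xy^T)|_1\le2m^2\Gamma_V\|z\|_\mu^2$. Replacing $(x,y)$ by $(tx,y/t)$ and optimizing over $t>0$ gives

$$|B(xy^T)|_1\le4m^2\Gamma_V\|x\|_\mu\|y\|_\mu,$$

where each block carries its own weights. Apply this to $b(z)-b(z')=B((x-x')y^T)+B(x'(y-y')^T)$. The Cauchy–Schwarz inequality and $\|x'\|_\mu^2+\|y\|_\mu^2\le1$ finish the proof. ■

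Put $\omega:=\ln(1+\sqrt2)$ and $\theta:=2\omega/\pi=0.561\ldots$. For each $q$ with $M[q]>0$, carry out the following steps.

**Algorithm 1 (Rounding).**

R1. Write $\Sigma_{kl}=\sigma_k\sigma_l\rho_{kl}$, where $\sigma_l=\sqrt{\Sigma_{ll}}$ and $\rho\succeq0$ has unit diagonal. Put $\alpha_l:=1-\sqrt{1-\sigma_l^2}$.

R2. Put $R_{kl}:=\sinh(\omega\rho_{kl})$ if $z_k$ and $z_l$ both belong to $x$ or both belong to $y$. Put $R_{kl}:=\sin(\omega\rho_{kl})$ otherwise.

R3. Draw $g\sim N(0,R)$, and put $\xi_l:=\alpha_l\operatorname{sgn}g_l$.

R4. By linear programming, find a minimizer $\xi'$ of $\sum\mu_l|\xi_l-w_l|$ over all $w$ with $|w_l|\le\alpha_l$ and $A(\bar z+w)=A(\bar z)$. Return $\bar z+\xi'$.

Step R2 is Krivine's construction. With $J=\operatorname{diag}(I_{n_x},-I_{n_y})$ and entrywise powers of $\rho$, we have

$$R=\sum_{t\ge0}\frac{\omega^{2t+1}}{(2t+1)!}J^t\rho^{\circ(2t+1)}J^t\succeq0.$$

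Since $\sinh\omega=1$, we also have $R_{ll}=1$ and $|R_{kl}|\le|\rho_{kl}|$. Now use the identity $\mathbb E[\operatorname{sgn}g_k\operatorname{sgn}g_l]=\frac2\pi\arcsin R_{kl}$. For an index $i$ of $x$ and an index $j$ of $y$, it gives

$$\mathbb E\xi=0,\qquad\mathbb E[\xi_i\xi_j]=\theta\alpha_i\alpha_j\rho_{ij}.\tag{7}$$

Note that $\alpha_l\le\sigma_l$, and that $\alpha_l\le1-|\bar z_l|$ by (6). Hence every returned point lies in the box. We define $\Phi_{U_r}$ as the least value of $\bar\lambda\{F\}$ over the returned points. It is an upper bound of $\Phi$ for every outcome of the sampling.

## 4. Worst Case Analysis

### 4.1 Gap of the Basic Bounds

**Theorem 1.** For every $F$ and every box,

$$\Phi_{U_0}-\Phi_{L_0}\le\Gamma_V\le\min\{S,\ K_G\Gamma\}.\tag{8}$$

*Proof.* By (6), $\Sigma$ is a Gram matrix of vectors of length at most one, so $\Sigma_{xy}\in\mathcal C$. Therefore

$$\Phi_{U_0}-\Phi_{L_0}=\bar\lambda\{F(\bar z)\}-\bar\lambda\{F(\bar z)+B(\Sigma_{xy})\}\le\|B(\Sigma_{xy})\|\le\Gamma_V .$$

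Property 1 gives the rest. ■

The first inequality in (8) is exact for every bilinear part.

**Property 4.** Fix the matrices $G_{ij}$. Let the affine part vary, and allow additional diagonal blocks without bilinear terms. Then:

(a) The supremum of $\Phi_{U_0}-\Phi_{L_0}$ is $\Gamma_V$.

(b) The supremum of $\Phi_{U_H}-\Phi_{L_H}$ is $\Gamma_H$.

(c) For any convex set $\mathcal P$ containing $\{(z,xy^T):z\in[-1,1]^n\}$, the supremum of $\Phi-\inf_{\mathcal P}\bar\lambda\{A(z)+B(W)\}$ is at least $\Gamma$.

*Proof.* The upper estimates follow from Theorem 1 and from $|w_{ij}-x_iy_j|\le1$. For the lower estimates, suppose that $(z,W)=(0,W_0)$ is feasible in the relaxation, and take

$$F=\operatorname{diag}\big(B(xy^T-W_0),\ Tz_1,-Tz_1,\dots,Tz_n,-Tz_n\big).$$

The relaxed value is at most $0$, while $\liminf_{T\to\infty}\Phi\ge\bar\lambda\{-B(W_0)\}$.

In (a), every $W_0\in\mathcal C$ is feasible. In (b), every $W_0$ with entries in $[-1,1]$ is feasible. In (c), every $W_0=xy^T$ with $z$ in the cube is feasible, by averaging $(z,xy^T)$ and $(-z,xy^T)$. Each of these families is closed under negation, so the claims follow. ■

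**Remark 2.** For every bilinear part, the worst case gap of the basic bounds is thus within the factor $K_G$ of that of the exact convex hull. The hull is the bound $\Phi_{L_C}$ in Remark 3 of Reference 10).

**Remark 3.** Suppose that the sides of a sub-box of a domain $\mathcal Q_D$ are at most $s$ times those of $\mathcal Q_D$ in $x$, and at most $t$ times in $y$. Then its gap is at most $st\,K_G\Gamma(\mathcal Q_D)$. Hence $\Phi_{L_0}$ and $\Phi_{U_0}$ satisfy the termination conditions of the branch and bound algorithm$^{12)}$. The algorithm never needs to compute $\Gamma$.

### 4.2 Optimality of the Constants

We use two known results.

**H1** (Label Cover$^{3),20)}$). For each $\eta\in(0,1)$ there are a finite label set $\Lambda$ and a polynomial time reduction with the following property. A 3SAT formula is mapped to a bipartite graph with a map $\psi_e:\Lambda\to\Lambda$ on each edge $e=(u,v)$. If the formula is satisfiable, some labeling $\ell$ of the vertices has $\psi_e(\ell_u)=\ell_v$ on all edges. Otherwise every labeling satisfies at most a fraction $\eta$ of the edges.

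**H2.** Approximating the number $\nu(C)$ within any constant factor less than $K_G$ is NP-hard. Raghavendra and Steurer$^{18)}$ derived this from the Unique Games Conjecture, which is the main theorem of Reference 17).

The next lemma adds affine blocks to a bilinear form. They keep its full value when a formula is satisfiable and suppress it otherwise, and they do not affect $S$ or $\Gamma$.

**Lemma 1.** Fix a rational $\eta\in(0,1)$. From a 3SAT formula and a rational matrix $C\neq0$, one can construct in polynomial time a problem with diagonal $F$ such that $S=\sum|c_{ij}|$, $\Gamma=\nu(C)$, and

- $\Phi\le-\nu(C)$ if the formula is satisfiable;
- $\Phi\ge-11\sqrt\eta\,\nu(C)$ otherwise.

*Proof.* Apply H1, and let $\mathcal K$ be the set of pairs $(e,\tau)$ with $e$ an edge and $\tau\in\{\pm1\}^\Lambda$. Consider an array of variables $a_w(l)\in[0,1]$, indexed by vertices $w$ and labels $l$. Impose on it the constraints

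$$\sum_la_w(l)-1\le0,\qquad a_v(l)-\sum_{l':\psi_e(l')=l}a_u(l')\le0\quad(e=(u,v)),\tag{9}$$

and define $\zeta(a)\in\mathbb R^{\mathcal K}$ by $\zeta(a)_{(e,\tau)}:=\sum_l\tau_la_v(l)$, where $e=(u,v)$.

The problem has variables $x_{ik},y_{jk}\in[-1,1]$ for $k\in\mathcal K$. It also has two arrays $a^{i,+},a^{i,-}$ for each row $i$ of $C$, which are counted among the $x$ variables. Let $g_t\le0$ be the list of affine inequalities consisting of (9) for each array and of

$$\pm\big(x_{ik}-\zeta(a^{i,+})_k+\zeta(a^{i,-})_k\big)\le0.$$

With $s_0=\sum|c_{ij}|$, let $F$ be the diagonal matrix whose entries are

$$f:=-\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\sum_{i,j}c_{ij}x_{ik}y_{jk}\qquad\text{and}\qquad s_0\,(g_t/\eta-1)\quad\text{for all } t.$$

Only $f$ has bilinear terms, so $S=s_0$ and $\Gamma=\nu(C)$.

*Satisfiable case.* Let $a$ be the indicator array of a labeling that satisfies all edges. Then $\zeta:=\zeta(a)$ is a sign vector. Take signs $s_i,t_j$ attaining $\nu(C)$, and put

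$$x_{ik}=s_i\zeta_k,\qquad y_{jk}=t_j\zeta_k,\qquad a^{i,s_i}=a,\qquad a^{i,-s_i}=0.$$

Then $f=-\nu(C)$. All $g_t\le0$, so the other entries are at most $-s_0\le-\nu(C)$.

*Unsatisfiable case.* If some $g_t>\eta$, then $\bar\lambda\{F\}>0$. So consider a point at which all $g_t\le\eta$, and let $a$ be one of its arrays. Label the vertices independently, giving $w$ the label $l$ with probability at least $a_w(l)/(1+\eta)$. The edge $(u,v)$ is satisfied with probability at least

$$(1+\eta)^{-2}\sum_la_v(l)\big(a_v(l)-\eta\big)\ \ge\ (1+\eta)^{-2}\Big(\sum_la_v(l)^2-\eta(1+\eta)\Big).$$

The average over the edges is at most $\eta$ by H1. The average of $\sum_la_v(l)^2$ over the edges equals the mean square of $\zeta(a)$. This mean square is therefore at most $\eta(1+\eta)^2+\eta(1+\eta)\le6\eta$.

Consequently each vector $(x_{ik})_k$ has root mean square at most $2\sqrt{6\eta}+\eta\le6\sqrt\eta$. Each $(y_{jk})_k$ has root mean square at most one. By (3), $|f|\le6\sqrt\eta\,K_G\nu(C)\le11\sqrt\eta\,\nu(C)$. ■

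**Theorem 2.** Suppose that P ≠ NP, and let $m$ be part of the input. No deterministic polynomial time algorithm computes, for all rational problems with diagonal $F$, a number $L\le\Phi$ with either of the following guarantees:

(a) $\Phi-L\le\kappa S$, for a constant $\kappa<1$;

(b) $\Phi-L\le\kappa\Gamma$, for a constant $\kappa<K_G$.

Part (a) uses H1 only. Part (b) also uses H2.

*Proof.* (a) Choose $\eta$ with $\kappa+11\sqrt\eta<1$, and apply Lemma 1 with $C=[1]$. Then $L\le-1$ for satisfiable formulas and $L>-1$ for the others. Such an algorithm would decide 3SAT.

(b) Choose $\eta$ and a rational $\kappa'\geq1$ with $\kappa+11\sqrt\eta\le\kappa'<K_G$. Given $C\ne0$ and a rational $t>0$, the statement "$\nu(C)\ge t$" is in NP. It can therefore be translated in polynomial time into a 3SAT formula. Apply Lemma 1 to this formula and to the same matrix $C$, and compute $L$. There are two cases of interest:

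- If $\nu(C)\ge t$, then $L\le\Phi\le-t$.
- If $\nu(C)<t/\kappa'$, the formula is unsatisfiable, and $L\ge-\kappa'\nu(C)>-t$.

Now $\nu(C)$ lies between $\max|c_{ij}|$ and $\sum|c_{ij}|$. Run the test for $t=(1+\varepsilon)^p\max|c_{ij}|$, $p=0,1,\dots$, within this range. Let $t^*$ be the largest value for which $L\le-t$. Then $t^*/\kappa'\le\nu(C)<(1+\varepsilon)t^*$. For a small fixed rational $\varepsilon$, this contradicts H2. ■

**Remark 4.** By Theorems 1 and 2, the best constant in front of $\Gamma$ attainable in polynomial time is exactly $K_G$, under the assumptions of Theorem 2. Without Reference 17), the same proof gives (b) for $\kappa<\pi/2$, because approximating $\nu(C)$ within such factors is NP-hard by Briët et al.$^{9)}$

### 4.3 Fixed Matrix Size

The problems in Lemma 1 have large $m$. We now show that the constants do improve when $m$ is fixed. In Lemmas 2–4 we fix one $q$, use the notation of Algorithm 1, and put

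$$\delta:=\Big(\sum_{k,l}\mu_k\mu_l\Sigma_{kl}^2\Big)^{1/2}\in[0,1].$$

Let $\chi(t):=\max\{-1,\min\{1,t\}\}$, applied entrywise to vectors.

**Lemma 2.** The $n_x\times n_y$ matrix $[(\sigma_i\sigma_j-\theta\alpha_i\alpha_j)\rho_{ij}]$ belongs to $(1+\theta)^{-1}\mathcal C$.

*Proof.* Put $\beta=\sqrt{1+2\theta}$ and

$$P_l:=\frac{\beta\sigma_l-\theta\alpha_l}{\sqrt{1+\theta}},\qquad N_l:=\frac{\sqrt\theta\,(\beta\alpha_l-\sigma_l)}{\sqrt{1+\theta}}.$$

Expansion gives $P_kP_l-N_kN_l=\sigma_k\sigma_l-\theta\alpha_k\alpha_l$. Drop the index, and put $t=1-(1+\theta)\alpha$. From $\sigma^2=\alpha(2-\alpha)$ we obtain

$$P^2-N^2=\frac{1-t^2}{1+\theta},\qquad\beta^2\alpha^2-\sigma^2=-2\alpha t.$$

Since $\sigma\ge\alpha$, the second identity gives $|\beta\alpha-\sigma|\le2|t|/(1+\beta)$; this is trivial if $\alpha=0$. As $8\theta<4.5<(1+\beta)^2$, it follows that $2N^2\le t^2/(1+\theta)$. Hence $P^2+N^2\le1/(1+\theta)$.

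Write $\rho_{kl}=\langle u_k,u_l\rangle$ with unit vectors $u_l$. The matrix in question consists of the inner products of $(P_iu_i,N_iu_i)$ with $(P_ju_j,-N_ju_j)$. These vectors have squared length at most $1/(1+\theta)$. ■

**Lemma 3.** Let $\phi_1,\dots,\phi_K$ be functions on $\prod_l[-\alpha_l,\alpha_l]$ that are 1-Lipschitz for $\|\cdot\|_\mu$. Then

$$\mathbb E\max_t\big(\phi_t(\xi)-\mathbb E\phi_t(\xi)\big)\le\delta^{1/6}\big(2+\sqrt{2\ln K}\big).$$

*Proof.* If $\delta=0$, then $\xi=0$. Otherwise put $\tilde\xi_l=\alpha_l\chi(g_l/\delta^{1/3})$. We have $|\xi_l-\tilde\xi_l|\le1$, and the difference vanishes unless $|g_l|<\delta^{1/3}$. That event has probability at most $\delta^{1/3}$. Hence $\mathbb E\|\xi-\tilde\xi\|_\mu\le\delta^{1/6}$, and replacing $\xi$ by $\tilde\xi$ changes the left side by at most $2\delta^{1/6}$.

Write $g=R^{1/2}\gamma$ with $\gamma$ standard Gaussian, and let $D=\operatorname{diag}(\alpha_l\sqrt{\mu_l})$. Since $\alpha_k\alpha_l|R_{kl}|\le|\Sigma_{kl}|$, the Frobenius norm of $DRD$ is at most $\delta$. Thus $\|DR^{1/2}\|\le\delta^{1/2}$, and each $\phi_t(\tilde\xi)$ is a $\delta^{1/6}$-Lipschitz function of $\gamma$.

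By Gaussian concentration, the expected maximum of $K$ centered $L$-Lipschitz functions of $\gamma$ is at most $L\sqrt{2\ln K}$ (Theorem 5.5 and Section 2.5 of Reference 8)). This gives the claim. ■

**Lemma 4.** The point returned by Algorithm 1 satisfies

$$\mathbb E\left\|F(\bar z+\xi')-\frac{M[qF]}{M[q]}\right\|\le\Big(\frac1{1+\theta}+32m^3\delta^{1/18}\Big)\Gamma_V .$$

*Proof.* If $\delta=0$, then $\Sigma=0$ and $\xi'=0$, so the left side vanishes. Assume $\delta>0$. By (6) and R4, the affine parts cancel, and the matrix on the left is $E_1+E_2+E_3$, where

$$E_1=\mathbb Eb(\bar z+\xi)-b(\bar z)-B(\Sigma_{xy}),\quad E_2=b(\bar z+\xi)-\mathbb Eb(\bar z+\xi),\quad E_3=b(\bar z+\xi')-b(\bar z+\xi).$$

*The term $E_1$.* By (7) and Lemma 2, $\|E_1\|\le\Gamma_V/(1+\theta)$.

*The term $E_2$.* The norm $|E_2|_1$ is the maximum of $2^{m^2}$ signed sums of entries. Property 3 and Lemma 3 give

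$$\mathbb E|E_2|_1\le4m^2\Gamma_V\,\delta^{1/6}\big(2+m\sqrt{2\ln2}\big)\le16m^3\delta^{1/6}\Gamma_V.$$

*The term $E_3$.* Let $d$ be the optimal value in R4. Let $\mathcal H$ be the orthogonal complement, for $\langle\cdot,\cdot\rangle_\mu$, of the kernel of the linear part of $A$. Its dimension is at most $m^2$. With $s_l=\operatorname{sgn}g_l$, linear programming duality gives

$$d=\max_{h\in\mathcal H}\sum_l\mu_l\min_{|w_l|\le\alpha_l}\big(|\xi_l-w_l|+h_lw_l\big)=\max_{h\in\mathcal H}\sum_l\mu_l\alpha_l\big(1-|1-h_ls_l|\big).$$

Introduce the seminorm $[h]:=\sum\mu_l\alpha_l|h_l|$. Since $1-|1-u|\le2-|u|$ and $d\ge0$, a maximizer has $[h]\le2$. Since also $1-|1-u|\le\chi(u)$ and $\chi$ is odd,

$$d\le\sup_{h\in\mathcal H,\ [h]\le2}\langle\chi(h),\xi\rangle_\mu .$$

By the usual volume argument, this set of $h$ has an $\varepsilon$-net for $[\cdot]$ with at most $(1+4/\varepsilon)^{m^2}\le e^{4m^2/\varepsilon}$ points. Moving $h$ to the net changes $\langle\chi(h),\xi\rangle_\mu$ by at most $\varepsilon$. Each function $\langle\chi(h),\cdot\rangle_\mu$ is 1-Lipschitz and has mean zero at $\xi$. Lemma 3 with $\varepsilon=\delta^{1/9}$ gives

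$$\mathbb Ed\le\varepsilon+\delta^{1/6}\big(2+m\sqrt{8/\varepsilon}\big)\le6m\,\delta^{1/9}.$$

As $\|\xi-\xi'\|_\mu^2\le2d$, we obtain $\mathbb E\|\xi-\xi'\|_\mu\le4m\,\delta^{1/18}$. By Property 3, $\mathbb E|E_3|_1\le16m^3\delta^{1/18}\Gamma_V$.

Adding the three estimates proves the lemma. ■

It remains to make $\delta$ small, which is done by the conditioning argument of References 4) and 19). Write $\bar z_{\mathbf k,\mathbf s}$ and $\delta_{\mathbf k,\mathbf s}$ for the quantities belonging to $q_{\mathbf k,\mathbf s}$.

**Lemma 5.** For $r\ge1$ and $M\in\mathcal M_r$, some tuple $\mathbf k$ with $|\mathbf k|<r$ satisfies

$$\sum_{\mathbf s}M[q_{\mathbf k,\mathbf s}]\,\delta_{\mathbf k,\mathbf s}^2\le\frac1r.\tag{10}$$

*Proof.* Put $V(\mathbf k)=\sum_{\mathbf s}M[q_{\mathbf k,\mathbf s}]\,\|\bar z_{\mathbf k,\mathbf s}\|_\mu^2\in[0,1]$. Appending an index $l$ splits each $q$ into $q(1\pm z_l)/2$. Let $\Sigma_l$ be column $l$ of $\Sigma$.

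If $|\bar z_l|=1$, then $\Sigma_l=0$ and the contribution of $q$ to $V$ is unchanged. Otherwise the two parts have masses $M[q](1\pm\bar z_l)/2$ and means $\bar z\pm\Sigma_l/(1\pm\bar z_l)$. The contribution of $q$ then increases by

$$\frac{M[q]\,\|\Sigma_l\|_\mu^2}{1-\bar z_l^2}\ \ge\ M[q]\,\|\Sigma_l\|_\mu^2.$$

Averaging over $l$ with the weights $\mu_l$ shows that some $l$ increases $V$ by at least the left side of (10). If (10) always failed, $r$ such steps would give $V>1$. ■

**Theorem 3.** For every $F$, every box and every $r\ge1$,

$$\mathbb E\,\Phi_{U_r}-\Phi_{L_r}\le\Big(\frac1{1+\theta}+32m^3r^{-1/36}\Big)\Gamma_V,\qquad\frac1{1+\theta}<0.641.$$

In particular, for each fixed $m$, a fixed $r$ gives bounds computable in randomized polynomial time with

$$\mathbb E\,\Phi_{U_r}-\Phi_{L_r}\le\min\Big\{\frac16\sum_{i,j}\|F_{ij}\|(U_{x_i}-L_{x_i})(U_{y_j}-L_{y_j}),\ \ \frac23K_G\Gamma\Big\}.\tag{11}$$

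*Proof.* Let $M$ minimize (5), and take $\mathbf k$ from Lemma 5. The numbers $p_{\mathbf s}=M[q_{\mathbf k,\mathbf s}]$ form a probability vector. The bound $\Phi_{U_r}$ is at most the $p$-average of $\bar\lambda\{F\}$ over the corresponding returned points. Lemma 4 therefore gives

$$\mathbb E\,\Phi_{U_r}\le\sum_{\mathbf s}\bar\lambda\{M[q_{\mathbf k,\mathbf s}F]\}+\Big(\frac1{1+\theta}+32m^3\sum_{\mathbf s}p_{\mathbf s}\delta_{\mathbf k,\mathbf s}^{1/18}\Big)\Gamma_V .$$

The first sum is at most $\Phi_{L_r}$. The last sum is at most $r^{-1/36}$, by (10) and Jensen's inequality. For (11), choose $r$ with $32m^3r^{-1/36}\le0.02$ and use Property 1. ■

**Remark 5.** The lower bound is deterministic, so the right side of (11) always bounds $\Phi-\Phi_{L_r}$. The value of $r$ required by the proof is far too large for computation.

**Remark 6.** For $F=-(x^TCy)I_m$ on the cube, $\Phi=-\nu(C)$ and $\Gamma=\nu(C)$. By H2, for fixed $m$ no polynomial time lower bound has a constant below $K_G-1$ in front of $\Gamma$, unless P = NP. The best constant for fixed $m$ thus lies between $K_G-1$ and $0.641K_G$. We do not determine it.

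## 5. Examples

All examples are posed on the cube $[-1,1]^n$.

### 5.1 Comparison of the Estimates

Let $m=n_xn_y$, and let the $G_{ij}$ be the distinct diagonal matrix units. The estimate (2) equals $n_xn_y$, whereas (8) equals $\Gamma_V=\Gamma=1$. This ratio is the largest possible, since $\|G_{ij}\|\le\Gamma$ always holds.

### 5.2 Comparison of the Bounds

Let $F=x^THy$ with a Hadamard matrix $H$ of order $k$, as in References 7) and 23). The point $z=0$, $W=-H$ gives $\Phi_{L_H}=-k^2$. On the other hand $\|H\|=\sqrt k$, so $\Gamma_V\le k^{3/2}$ and $\Phi\ge-k^{3/2}$. The gap of the existing bounds is therefore at least $k^2-k^{3/2}$, while the gap in Theorem 1 is at most $k^{3/2}$.

### 5.3 Effect of the Higher Levels

Let $n_x=n_y=1$ and $F=\operatorname{diag}(1+xy,\,Tx,\,-Tx)$ with $T>0$. Then $S=\Gamma=1$ and $\Phi=T/(T+1)$. The bounds $\Phi_{L_H}$ and $\Phi_{L_0}$ and the convex hull bound all equal $0$. Hence none of these three relaxations attains (11), even for $m=3$.

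For $r=1$, the objective in (5) is at least $TM[x^2]$, by the tuple consisting of the index of $x$. It is also at least $1-\sqrt{M[x^2]}$, by the empty tuple. Thus $\Phi_{L_1}\ge1-T^{-1/2}$, and the error of this bound tends to zero as $T$ grows.

## 6. Conclusions

The termwise estimate $S$ of the gap has been replaced by $\Gamma_V\le\min\{S,K_G\Gamma\}$, at the cost of one additional LMI. For unrestricted matrix size, both constants are optimal among polynomial time lower bounds, provided that P ≠ NP and, for $K_G$, given the Unique Games Theorem. For fixed matrix size, randomized rounding reduces both constants by one third in expectation. The exact constant for fixed matrix size, and a method of practical size that attains (11), remain open.
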